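# Explicit Designs of Nearly Linear Size for the Group Lasso and Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed design theory for the group Lasso, such as that of Liu and Zhang (2009), assumes an eigenvalue condition. We construct deterministic covariate values for which a sufficient condition provably holds at a nearly minimal sample size. Fix $\gamma\in(0,1]$. For $p$ covariates with $q=2^r$ levels each and at most $s$ active groups, the design has $O(qs^{1+\gamma}\log^{c}(pq))$ points and a restricted eigenvalue bounded away from zero. All constants depend only on $\gamma$. Under Gaussian noise, the group Lasso then has squared $\ell_2$ error $O_P(s(q+\log p)/n)$. The case $q=2$ gives explicit sign matrices for stable $\ell_2/\ell_1$ recovery with $O(s^{1+\gamma}\log^c p)$ rows. Under a minimum signal condition, a reweighted estimator selects the correct groups and is almost as precise as least squares on an orthogonal array. For sparse additive models with periodic Sobolev components of order $\alpha>1/2$, we obtain the rate $s(n^{-2\alpha/(2\alpha+1)}+\log p/n)$ when $s\le n^{2\alpha/(2\alpha+1)-\theta}$ for a fixed $\theta>0$ and $\log p$ is at most a small power of $n$. Our eigenvalue bounds are one-sided.

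## 1 Introduction

The group Lasso (Yuan and Lin, 2006) estimates a regression vector made of $p$ groups of $d$ coordinates, of which at most $s$ are nonzero. Liu and Zhang (2009), building on Meinshausen and Yu (2009), studied its $\ell_2$ error for a fixed design with growing $p$ and $d$. They applied their analysis to group selection and to the sparse additive models of Ravikumar et al. (2007). Their bound, like the sharper bounds of Huang and Zhang (2010) and Lounici et al. (2011), rests on an eigenvalue assumption. Suitable random designs satisfy such assumptions with high probability, but checking a given design is NP-hard in general (Dobriban and Fan, 2016).

We ask whether one can write down a design for which the conclusions of this theory hold with not many more than $sd$ observations. There are two obstacles. First, the standard verification uses correlations between pairs of groups, and it needs order $s^2d$ observations. For additive models of smoothness two, where $d\asymp n^{1/5}$, it stops at $s\asymp n^{2/5}$, although the rate $sn^{-4/5}$ is informative up to $s\asymp n^{4/5}$. Second, the design matrix cannot be chosen freely. With dummy variables or basis expansions, all columns of a group are prescribed functions of a single covariate.

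Our main result, Theorem 1, overcomes both obstacles. For each fixed $\gamma\in(0,1]$, it gives an explicit design of size $ds^{1+\gamma}$, up to a power of $\log(pd)$, whose restricted eigenvalue is bounded below by a constant depending on $\gamma$. No relation between $d$ and $s$ is required. Corollaries 1 and 2 give the resulting $\ell_2$ bounds for Gaussian and for bounded noise. Theorem 2 gives exact selection and nearly full efficiency under a minimum signal condition. Theorem 3 treats sparse additive models with periodic Sobolev components. For smoothness two it allows $s\le n^{4/5-\theta}$ and $p\le\exp(n^{c})$ for a small $c>0$, whereas Liu and Zhang consider $s=O(1)$ and $p=O(n^{4/5})$.

Earlier deterministic work on groups includes block coherence (Eldar et al., 2010; Calderbank et al., 2015) and multi-level supersaturated designs (Xu and Wu, 2005), where the guarantees concern pairs of groups. Without groups, explicit restricted isometries reach sparsity slightly above $n^{1/2}$ (Bourgain et al., 2011) and, recently, $n^{2/3-o(1)}$ (Kümmerle and Mixon, 2026). We reach every exponent below one, but only for the lower bound that estimation requires. We do not prove a restricted isometry property, nor the assumption of Liu and Zhang, which involves an upper eigenvalue.

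The closest results of nearly linear size use expanders and measure coefficient error in $\ell_1$. Berinde et al. (2008) prove $\ell_1/\ell_1$ recovery, and Cheraghchi and Indyk (2017) obtain it from Walsh samples. De Castro (2014) proves a compatibility condition, with prediction and $\ell_1$ bounds for the Lasso, and remarks without proof on restricted eigenvalues. Expansion alone does not give $\ell_2$ bounds: the kernels of sparse random biregular matrices contain vectors that are $\ell_2$-close to sparse ones (Guruswami et al., 2022).

Our construction uses the expanders of Guruswami et al. (2009), in the linear form employed by Cheraghchi and Indyk, and the small-bias sets of Alon et al. (1992). Hashing at several scales appears in the randomized scheme of Gilbert et al. (2007). Indyk (2007) and Guruswami et al. (2010) combine extractors or expanders with incoherent systems to build Euclidean sections of $\ell_1$. The new step is the quadratic bound in Lemma 3, which lets a bounded number of scales produce a constant restricted eigenvalue.

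## 2 The Group Lasso

Let $q=2^r\ge2$ and $p\ge2$, and label the levels of each covariate by the field $\mathbf F_q$. A *design* is an array $(x_{ij})\in\mathbf F_q^{n\times p}$. It is *balanced* if every column takes every level equally often.

For each $j$, let $\psi_{j1},\dots,\psi_{jd}$ be real functions on $\mathbf F_q$ that have mean zero and are orthonormal under the uniform distribution. Define $X_j[i,l]=\psi_{jl}(x_{ij})$ and $X=(X_1,\dots,X_p)$. For a balanced design,

$$X_j^T\mathbf 1=0,\qquad X_j^TX_j=nI_d .$$

The choice $d=q-1$ is the full coding of a categorical variable, and $q=2$ gives a matrix of signs. Any group size $d$ can be accommodated with $q\le2d$.

We consider balanced designs and the model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$

where $S=S(\beta)=\{j:\beta_j\ne0\}$ has at most $s$ elements and $s\ge1$. Write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle_n=u^Tv/n$, $\|u\|_n^2=\langle u,u\rangle_n$ and $\|b\|_{2,1}=\sum_j\|b_j\|$. The group Lasso estimator is any solution

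$$\widehat\beta\in\arg\min_b\ \tfrac12\|Y-Xb\|_n^2+\lambda\|b\|_{2,1}.\tag{1}$$

Since the columns are centered, an unknown intercept in the model would not affect this estimator. For an error probability $\eta\in(0,1)$ we take

$$\lambda=\frac{2\sigma}{\sqrt n}\Big(\sqrt d+\sqrt{2\log(p/\eta)}\Big).\tag{2}$$

By Gaussian concentration, a centered Gaussian vector $W\in\mathbf R^d$ with covariance at most $(\sigma^2/n)I_d$ satisfies

$$\mathbf P(\|W\|>\lambda/2)\le\eta/p.\tag{3}$$

We use the optimality condition in the following standard form.

**Proposition 1** *Let $P$ be a finite convex function and let $\widehat b$ minimize $\frac12\|Y-Xb\|_n^2+P(b)$. For every $b$, with $\Delta=\widehat b-b$,*

$$\|X\Delta\|_n^2\le\langle Y-Xb,X\Delta\rangle_n+P(b)-P(\widehat b).$$

**Proof:** The vector $X^T(Y-X\widehat b)/n$ is a subgradient of $P$ at $\widehat b$. Hence $P(b)-P(\widehat b)\ge-\langle Y-Xb-X\Delta,X\Delta\rangle_n$. Q.E.D.

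**Remark 1** The limitation of pairwise correlations is a form of the Welch bound. Let $\mu_B=\max_{i\ne j}\|X_i^TX_j/n\|_{\rm op}$. The matrix $X^TX/n$ has trace $pd$ and rank at most $n$, so

$$(pd)^2/n\le\|X^TX/n\|_F^2\le pd+p(p-1)d\mu_B^2 .$$

If $pd\ge2n$, this gives $\mu_B^2\ge d/(2n)$. The usual requirement $s\mu_B\lesssim1$ therefore forces $n\gtrsim s^2d$.

## 3 $\ell_2$-Consistency on Explicit Designs

Theorem 1 constructs the design and states its eigenvalue bound. Corollaries 1 and 2 turn that bound into error rates.

**Definition 1** *A family of designs indexed by $(p,q,k)$ is explicit if a deterministic algorithm computes any entry $x_{ij}$ in time polynomial in $\log(pqk)$.*

Fix $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and put

$$L=\lceil2/\gamma\rceil,\qquad M=\lceil L/\delta\rceil,\qquad\kappa=\frac1{2M}\ge\frac{\gamma\delta}{12}.$$

In this section, $C$ denotes constants depending only on $\gamma$ and $\delta$.

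**Theorem 1 (Explicit designs)** *For all integers $p\ge2$, $k\ge1$ and $q=2^r\ge2$, there is an explicit balanced design with*

$$n\le C\,q\,k^{1+\gamma}\,(\log_2 pq)^{4L+6}\tag{4}$$

*such that, for every choice of the functions $\psi_{jl}$ in Section 2 and every $b\in\mathbf R^{pd}$,*

$$\|Xb\|_n^2\ \ge\ (1-\delta)\max_j\|b_j\|^2+\kappa\Big(\|b\|^2-\frac{\|b\|_{2,1}^2}{k}\Big).\tag{5}$$

**Proof:** We first prove a scalar version of (5) for the characters $\chi_v(z)=(-1)^{v\cdot z}$ of $\mathbf F_2^N$. For a real vector $a=(a_v)_{v\in\mathbf F_2^N}$, put $g_a=\sum_va_v\chi_v$. Write $\mathbf E_Z$ for the average over a multiset $Z$.

The coefficients will be divided into $L$ bands by magnitude, with one part of the design for each band. Suppose $\|a\|=1$ and $\|a\|_1\le\sqrt k$. Coefficients of size about $K^{-1/2}$ can be separated by hashing into about $K$ buckets. Within the buckets, correlations of order $\sqrt{K/k}$ are then harmless, and these cost about $k/K$ points. The product of the two costs is about $k$ for every $K$. The first two lemmas supply these ingredients.

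**Lemma 1** *For every integer $N\ge1$ and real $K\ge1$, there are linear maps $H_1,\dots,H_D:\mathbf F_2^N\to\mathbf F_2^\nu$, with $D$ a power of two and $D2^\nu\le(8N^2)^{2L+2}K^{1+1/L}$, such that*

$$\frac1D\sum_{y=1}^D|H_y(T)|\ge\frac34|T|\qquad\text{whenever }T\subset\mathbf F_2^N,\ |T|\le K.\tag{6}$$

**Proof:** We use Theorem 3.3 of Guruswami et al. (2009), which states the following. Let $E$ be an irreducible polynomial of degree $N$ over $\mathbf F_Q$, and let $h,m$ be positive integers. For a polynomial $f$ over $\mathbf F_Q$ of degree less than $N$, put

$$f_i=f^{h^i}\bmod E,\qquad H_y(f)=(f_0(y),\dots,f_{m-1}(y)),\quad y\in\mathbf F_Q .$$

Then every set $T$ of at most $h^m$ such polynomials satisfies

$$\sum_{y\in\mathbf F_Q}|H_y(T)|\ge\big(Q-(N-1)(h-1)m\big)|T|.$$

If $K\ge2^N$, the identity map proves the lemma. Otherwise, let $G$ be the least power of two with $G\ge4N^2$. Take $h=G^L$ and $Q=G^{L+1}$, and let $m$ be the least positive integer with $h^m\ge K$. Then $m\le N$ and $h^m\le hK$.

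Identify $\mathbf F_2^N$ with the polynomials of degree less than $N$ with coefficients in $\mathbf F_2$. The maps $H_y$ are $\mathbf F_2$-linear because $h$ is a power of two. Since $(N-1)(h-1)m\le N^2h\le Q/4$, they satisfy (6) with $D=Q$ and $2^\nu=Q^m$. Finally,

$$D2^\nu=Q(h^m)^{1+1/L}\le Q^2K^{1+1/L},$$

and $Q\le(8N^2)^{L+1}$. Q.E.D.

**Lemma 2 (Alon et al., 1992)** *For $0<\mu\le1/2$, there is a multiset $B_\mu$ in $\mathbf F_2^N$ such that $|\mathbf E_{B_\mu}\chi_v|\le\mu$ for all $v\ne0$. Its size is a power of two and at most $4N^2/\mu^2$.*

**Proof:** Let $Q'$ be the least power of two with $Q'\ge N/\mu$. Take the points $(\operatorname{Tr}(\xi^i\zeta))_{i=0}^{N-1}$ for $\xi,\zeta\in\mathbf F_{Q'}$, where $\operatorname{Tr}$ is the trace to $\mathbf F_2$. Averaging over $\zeta$ shows that $\mathbf E_{B_\mu}\chi_v$ is the fraction of $\xi$ with $\sum_iv_i\xi^i=0$. This fraction is at most $(N-1)/Q'$. Q.E.D.

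Combine the two lemmas in the multiset

$$Z(K,\mu)=\{H_y^Tw+z:\ 1\le y\le D,\ w\in\mathbf F_2^\nu,\ z\in B_\mu\}.$$

The next lemma shows that it retains the energy of any one band. Coefficients outside the band may be larger or smaller than those inside, and they enter only through the $\ell_1$ norm.

**Lemma 3** *Let $I\subset\mathbf F_2^N$ satisfy $|I|\le K$ and $|a_v|\le\tau$ for all $v\in I$. Then*

$$\mathbf E_{Z(K,\mu)}\,g_a^2\ \ge\ \frac34\sum_{v\in I}a_v^2-2\mu\tau\|a\|_1 .$$

**Proof:** For $A\subset\mathbf F_2^N$, let $g_{a,A}=\sum_{u\in A}a_u\chi_u$. If $v\in A$, expanding $\mathbf E_{B_\mu}(g_{a,A}-a_v\chi_v)^2\ge0$ and applying Lemma 2 gives

$$\mathbf E_{B_\mu}g_{a,A}^2\ \ge\ 2a_v\mathbf E_{B_\mu}(g_{a,A}\chi_v)-a_v^2\ \ge\ a_v^2-2\mu|a_v|\sum_{u\in A}|a_u| .\tag{7}$$

Let $\mathcal A_y$ be the partition of $\mathbf F_2^N$ into the fibers of $H_y$. We have $\chi_v(H_y^Tw+z)=(-1)^{(H_yv)\cdot w}\chi_v(z)$. Orthogonality in $w$ therefore gives

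$$\mathbf E_{Z(K,\mu)}\,g_a^2=\frac1D\sum_y\sum_{A\in\mathcal A_y}\mathbf E_{B_\mu}g_{a,A}^2 .$$

Discard the fibers that miss $I$. In each remaining fiber, apply (7) with an element $v\in A\cap I$ maximizing $|a_v|$. For fixed $y$ the fibers are disjoint, so the error terms sum to at most $2\mu\tau\|a\|_1$. The main terms sum to

$$\sum_{A\in\mathcal A_y:\,A\cap I\neq\emptyset}\ \max_{v\in A\cap I}a_v^2=\int_0^\infty|H_y(I^t)|\,dt,\qquad I^t=\{v\in I:a_v^2>t\}.$$

By (6), their average over $y$ is at least $\frac34\int_0^\infty|I^t|\,dt=\frac34\sum_{v\in I}a_v^2$. Q.E.D.

We now put the bands together.

**Lemma 4** *For all integers $N,k\ge1$, there is a multiset $Z$ in $\mathbf F_2^N$ with $|Z|\le Ck^{1+\gamma}N^{4L+6}$ such that, for every $a$,*

$$\mathbf E_Z\,g_a^2\ \ge\ (1-\delta)\|a\|_\infty^2+\kappa\Big(\|a\|^2-\frac{\|a\|_1^2}{k}\Big).\tag{8}$$

**Proof:** Put $R=(16k)^{1/L}$ and

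$$\mu_0=\frac1{32M\sqrt k},\qquad\mu_\ell=\frac{R^{(\ell-1)/2}}{8L\sqrt k}\quad(1\le\ell\le L).$$

All these numbers are at most $1/2$. Let $Z_0=B_{\mu_0}$ and $Z_\ell=Z(R^\ell,\mu_\ell)$. Then $|Z_0|\le4096M^2N^2k$. For $\ell\ge1$,

$$|Z_\ell|\le(8N^2)^{2L+2}R^{\ell+\ell/L}\cdot256L^2N^2kR^{1-\ell}\le CN^{4L+6}kR^2,$$

and $R^2\le16k^\gamma$.

All sizes are powers of two, so we can replicate each $Z_\ell$, $0\le\ell\le L$, until it has the largest of these sizes. Let $Z$ consist of $M-L$ copies of $Z_0$ and one copy of each of $Z_1,\dots,Z_L$. Its size is as claimed. Since $L/M\le\delta$,

$$\mathbf E_Z\,g_a^2\ge(1-\delta)\mathbf E_{Z_0}g_a^2+\frac1M\sum_{\ell=1}^L\mathbf E_{Z_\ell}g_a^2 .\tag{9}$$

By homogeneity, assume $\|a\|=1$, and put $t=\|a\|_1/\sqrt k$. Applying (7) with $A=\mathbf F_2^N$ and a largest coefficient gives

$$\mathbf E_{Z_0}g_a^2\ge\|a\|_\infty^2-\frac t{16M}.$$

Define the bands $I_\ell=\{v:R^{-\ell}<a_v^2\le R^{1-\ell}\}$. We have $|I_\ell|\le R^\ell$, so Lemma 3 with $\tau=R^{(1-\ell)/2}$ gives

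$$\mathbf E_{Z_\ell}g_a^2\ge\frac34\sum_{v\in I_\ell}a_v^2-\frac t{4L}.$$

A coefficient outside all bands has $|a_v|\le R^{-L/2}=1/(4\sqrt k)$. The squares of these coefficients sum to at most $t/4$. Substituting in (9),

$$\mathbf E_Z\,g_a^2-(1-\delta)\|a\|_\infty^2\ \ge\ \frac1M\Big[\frac34\Big(1-\frac t4\Big)-\frac t4-\frac t{16}\Big]=\frac1M\Big(\frac34-\frac t2\Big)\ \ge\ \frac{1-t^2}{2M}.$$

This is (8). Q.E.D.

It remains to pass from characters to groups. We use a common shift of all covariates, as in the development of difference schemes into orthogonal arrays (Bose and Bush, 1952).

Let $m=\lceil\log_qp\rceil$, and let $c_1,\dots,c_p$ be the first $p$ vectors of $\mathbf F_q^m$. Identify the additive group $\mathbf F_q^m$ with $\mathbf F_2^N$, where $N=rm\le\log_2(pq)$, and take $Z$ from Lemma 4. The rows of the design are indexed by $(t,z)\in\mathbf F_q\times Z$, with entries

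$$x_{(t,z),j}=t+c_j^Tz\in\mathbf F_q.\tag{10}$$

The design is balanced because $t$ runs over $\mathbf F_q$. Its size $q|Z|$ satisfies (4).

Given $b$, expand the function $\sum_lb_{jl}\psi_{jl}$, which has mean zero, in additive characters:

$$\sum_lb_{jl}\psi_{jl}(x)=\sum_{u\in\mathbf F_q\setminus\{0\}}a_{ju}(-1)^{\operatorname{Tr}(ux)},\qquad\sum_ua_{ju}^2=\|b_j\|^2 .$$

Orthogonality in $t$ gives

$$\|Xb\|_n^2=\sum_{u\ne0}\mathbf E_Z\Big(\sum_ja_{ju}(-1)^{\operatorname{Tr}(uc_j^Tz)}\Big)^2 .$$

For fixed $u\ne0$, the $p$ characters of $z$ in this expression are distinct, because $z\mapsto u(c_i-c_j)^Tz$ is onto $\mathbf F_q$ for $i\ne j$. Thus (8) applies to each term. Summing over $u$ proves (5), since

$$\sum_u\max_ja_{ju}^2\ge\max_j\|b_j\|^2,\qquad\sum_u\Big(\sum_j|a_{ju}|\Big)^2\le\|b\|_{2,1}^2,$$

where the second bound is Minkowski's inequality.

Computing an entry of (10) takes polynomially many operations in $\log(pqk)$, in fields of characteristic two. The required irreducible polynomials can be found deterministically in polynomial time (Shoup, 1990). Hence the design is explicit, and Theorem 1 is proved. Q.E.D.

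Replicating the whole design preserves balance and (5), so the results below also hold for any number of replicates. The two corollaries follow by the usual cone argument (Bickel et al., 2009).

**Corollary 1 (Rate of convergence)** *Use the design of Theorem 1 with $k\ge32s$, and take $\lambda$ from (2). For every $\beta$ with $|S(\beta)|\le s$, with probability at least $1-\eta$, every solution of (1) satisfies*

$$\|\widehat\beta-\beta\|^2\le\frac{9s\lambda^2}{\kappa^2}\le\frac{72\sigma^2}{\kappa^2}\cdot\frac{s\,(d+2\log(p/\eta))}{n}.$$

**Proof:** Since $k\ge32s$, inequality (5) gives the restricted eigenvalue bound

$$\|X\Delta\|_n^2\ge\frac\kappa2\|\Delta\|^2\qquad\text{whenever }\|\Delta\|_{2,1}\le4\sqrt s\,\|\Delta\|.\tag{11}$$

By (3), $\max_j\|X_j^T\epsilon/n\|\le\lambda/2$ with probability at least $1-\eta$. On this event, Proposition 1 with $\Delta=\widehat\beta-\beta$ yields

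$$\|X\Delta\|_n^2\le\frac{3\lambda}2\sum_{j\in S}\|\Delta_j\|-\frac\lambda2\sum_{j\notin S}\|\Delta_j\|.$$

It follows that $\|\Delta\|_{2,1}\le4\sqrt s\|\Delta\|$. By (11), $\frac\kappa2\|\Delta\|^2\le\frac32\lambda\sqrt s\|\Delta\|$. Q.E.D.

**Corollary 2 (Stable recovery)** *Use the design of Theorem 1 with $k\ge16s$. Let $\beta$ be arbitrary and suppose $\|Y-X\beta\|_n\le\zeta$. Let $\beta^*$ minimize $\|b\|_{2,1}$ subject to $\|Y-Xb\|_n\le\zeta$. Then, for every set $J$ with $|J|\le s$,*

$$\|\beta^*-\beta\|\le\frac{4\zeta}{\sqrt\kappa}+\frac1{\sqrt s}\sum_{j\notin J}\|\beta_j\| .$$

**Proof:** Put $\Delta=\beta^*-\beta$. Feasibility gives $\|X\Delta\|_n\le2\zeta$, and minimality gives $\|\Delta\|_{2,1}\le2\sqrt s\|\Delta\|+2\sum_{j\notin J}\|\beta_j\|$. By (5),

$$\|\Delta\|\le\frac{\|X\Delta\|_n}{\sqrt\kappa}+\frac{\|\Delta\|_{2,1}}{\sqrt k}\le\frac{2\zeta}{\sqrt\kappa}+\frac{\|\Delta\|}2+\frac1{2\sqrt s}\sum_{j\notin J}\|\beta_j\|.$$

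Rearranging proves the claim. Q.E.D.

**Remark 2** For $q=2$, Corollary 2 is the guarantee that Candès et al. (2006) derive from restricted isometry. Here it holds for explicit sign matrices with $O(s^{1+\gamma}\log^{4L+6}p)$ rows.

Any design that identifies all vectors with $s\le p$ active groups has $n\ge sd$. With $q\le2d$ and $k=32s$, the size (4) is therefore optimal up to the factor $s^\gamma$ and a power of $\log(pd)$. That power and the constant $C$ are large, so we make no claim about small experiments.

## 4 Applications of the Main Results

### 4.1 Selection and Efficiency

Liu and Zhang follow the group Lasso with a nonnegative garrote in order to select groups. We use a related reweighting, the group version of the multi-stage method of Zhang (2013), whose analysis needs no upper eigenvalue. The first term of (5) controls the variance of the resulting estimator.

**Definition 2 (Reweighted group Lasso)** *For $A\subset\{1,\dots,p\}$, let $\widehat\beta^A$ be any minimizer of*

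$$\tfrac12\|Y-Xb\|_n^2+\lambda\sum_{j\notin A}\|b_j\|.$$

*Set $A_0=\emptyset$ and $A_{t+1}=\{j:\|\widehat\beta^{A_t}_j\|>4\lambda/\kappa\}$. The final estimator is $\widetilde\beta=\widehat\beta^{A_T}$, where $T=\lceil\log_2k\rceil$.*

Let $\beta^o$ be the least squares estimator that uses only the groups in $S$.

**Theorem 2** *Under the conditions of Corollary 1, $\beta^o$ is unique, unbiased and Gaussian, and*

$$\operatorname{Cov}(\beta^o_j)\preceq\frac{\sigma^2}{(1-\delta)n}I_d\qquad(j\in S).\tag{12}$$

*If also $\|\beta_j\|\ge9\lambda/\kappa$ for every $j\in S$, then with probability at least $1-\eta$,*

$$\widetilde\beta=\beta^o,\qquad S(\widetilde\beta)=S,\qquad\max_j\|\widetilde\beta_j-\beta_j\|\le\lambda .$$

**Proof:** Let $\Sigma=X_S^TX_S/n$, and let $E_j^T$ extract the coordinates of group $j$. For $b$ supported on $S$ we have $\|b\|_{2,1}^2\le s\|b\|^2$. Thus (5) shows that $\Sigma$ is positive definite and that $\Sigma\succeq(1-\delta)E_jE_j^T$. The latter inequality implies $\|E_j^T\Sigma^{-1/2}\|_{\rm op}^2\le1/(1-\delta)$, which proves (12).

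The residual $e=Y-X\beta^o$ is an orthogonal projection of $\epsilon$, and $X_S^Te=0$. Apply (3) to $X_j^Te/n$ for $j\notin S$ and to $(\beta^o_j-\beta_j)/2$ for $j\in S$. With probability at least $1-\eta$,

$$\|X_j^Te/n\|\le\lambda/2\quad(j\notin S),\qquad\|\beta_j^o-\beta_j\|\le\lambda\quad(j\in S).$$

We work on this event. Since $\kappa\le1$, we have $\|\beta^o_j\|\ge8\lambda/\kappa$ for $j\in S$.

Suppose $m=|A\triangle S|\le s$, and put $\Delta=\widehat\beta^A-\beta^o$. Proposition 1 gives

$$\begin{aligned}\|X\Delta\|_n^2&\le\frac\lambda2\sum_{j\notin S}\|\Delta_j\|+\lambda\sum_{j\in S\setminus A}\|\Delta_j\|-\lambda\sum_{j\notin S\cup A}\|\Delta_j\|\\&\le\lambda\sqrt m\,\|\Delta\|-\frac\lambda2\sum_{j\notin S\cup A}\|\Delta_j\|.\end{aligned}$$

As $|S\cup A|\le2s$, this implies $\|\Delta\|_{2,1}\le(\sqrt{2s}+2\sqrt m)\|\Delta\|\le4\sqrt s\|\Delta\|$. By (11),

$$\|\Delta\|\le2\lambda\sqrt m/\kappa.\tag{13}$$

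Let $A'$ be the set obtained by thresholding $\widehat\beta^A$. Every $j\in A'\triangle S$ has $\|\Delta_j\|\ge4\lambda/\kappa$, so $|A'\triangle S|\le m/4$. By induction, $|A_T\triangle S|\le s4^{-T}<1$. Hence $A_T=S$, and (13) with $m=0$ gives $\widetilde\beta=\beta^o$. Q.E.D.

An orthogonal array of strength two gives covariance exactly $(\sigma^2/n)I_d$, but it needs more than $p(q-1)$ runs. By (12), our design has at least $1-\delta$ times that efficiency for every contrast within every active group, whichever groups are active.

### 4.2 Sparse Additive Models

For $\alpha>1/2$ and $\rho>0$, let $\mathcal W(\alpha,\rho)$ be the periodic Sobolev class of real functions

$$f(x)=\sum_{l\ne0}\widehat f(l)e^{2\pi ilx},\qquad\sum_{l\neq0}|l|^{2\alpha}|\widehat f(l)|^2\le\rho^2 .$$

Consider the model

$$Y_i=\beta_0+\sum_{j=1}^pf_j(x_{ij})+\epsilon_i,\qquad f_j\in\mathcal W(\alpha,\rho),$$

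with independent $\mathcal N(0,\sigma^2)$ errors and at most $s$ nonzero components. The targets are the centered components $f_j$, and $\beta_0$ is a nuisance parameter.

Identify the $q$ levels with the grid $\{0,1/q,\dots,(q-1)/q\}$, and take $d=q-1$. For a function $g$ on the grid, with discrete Fourier coefficients $\widetilde g(l)=q^{-1}\sum_xg(x)e^{-2\pi ilx}$, define

$$\mathcal Tg(x)=\sum_{0<|l|<q/2}\widetilde g(l)e^{2\pi ilx},\qquad x\in[0,1].$$

The component estimators based on (1) and on Definition 2 are, respectively,

$$f^{\rm GL}_j=\mathcal T\Big(\sum_l\widehat\beta_{jl}\psi_{jl}\Big),\qquad f_j^{\rm RW}=\mathcal T\Big(\sum_l\widetilde\beta_{jl}\psi_{jl}\Big).$$

Put $r_n=n^{-2\alpha/(2\alpha+1)}+(\log p)/n$.

**Theorem 3 (Sparse additive models)** *Fix $\alpha>1/2$, $\rho,\sigma>0$ and $0<\theta<2\alpha/(2\alpha+1)$. There are constants $c,C>0$ with the following property. For all sufficiently large $n$ and all $2\le p\le\exp(n^c)$, there is an explicit design of at most $n$ points in $[0,1]^p$ such that, with $\eta=1/n$ in (2), the following hold whenever $s\le n^{2\alpha/(2\alpha+1)-\theta}$.*

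*(a) With probability at least $1-1/n$,*

$$\sum_{j=1}^p\|f^{\rm GL}_j-f_j\|_{L_2}^2\le Csr_n .$$

*(b) If every nonzero component satisfies $\|f_j\|_{L_2}^2\ge Cr_n$, then with probability at least $1-1/n$,*

$$S(\widetilde\beta)=\{j:f_j\ne0\},\qquad\max_j\|f_j^{\rm RW}-f_j\|_{L_2}^2\le Cr_n .$$

**Proof:** Let $q$ be the least power of two with $q\ge n^{1/(2\alpha+1)}$. Apply Theorem 1 with

$$\gamma=\theta/2,\qquad\delta=1/2,\qquad k=32\big\lceil n^{2\alpha/(2\alpha+1)-\theta}\big\rceil,$$

and set $c=\theta/(16L+24)$. Then $qk^{1+\gamma}=O(n^{1-\theta/2})$ and $(\log_2pq)^{4L+6}=O(n^{\theta/4})$. For large $n$, the design therefore has at most $n$ points. Replicate it until its size lies between $n/2$ and $n$, and use that size as the sample size in (2). Since $\log n=O(q)$, we have $\lambda^2=O(r_n)$.

On the grid, $f_j$ equals its grid mean plus $\sum_l\beta_{jl}\psi_{jl}$ for some $\beta_j$. The grid means are absorbed in the intercept, which affects neither estimator. Thus the linear model of Section 2 holds exactly, with $\beta_j=0$ whenever $f_j=0$.

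The map $\mathcal T$ annihilates constants and, by Parseval's identity, is a contraction from the uniform $L_2$ norm on the grid to $L_2[0,1]$. For $f\in\mathcal W(\alpha,\rho)$ restricted to the grid, $\widetilde f(l)=\sum_{m\in\mathbf Z}\widehat f(l+mq)$. Also, $|l+mq|\ge|m|q/2$ when $|l|<q/2$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\|\mathcal Tf-f\|_{L_2}^2&=\sum_{|l|\ge q/2}|\widehat f(l)|^2+\sum_{0<|l|<q/2}\Big|\sum_{m\ne0}\widehat f(l+mq)\Big|^2\\&\le\rho^2(2/q)^{2\alpha}\Big(1+\sum_{m\ne0}|m|^{-2\alpha}\Big)=:\omega^2,\end{aligned}$$

where $\omega^2=O(r_n)$. Consequently,

$$\|f_j^{\rm GL}-f_j\|_{L_2}\le\|\widehat\beta_j-\beta_j\|+\omega\mathbf 1\{f_j\ne0\},$$

and the same bound holds for $f^{\rm RW}_j$ and $\widetilde\beta_j$. Squaring, summing over $j$ and applying Corollary 1 proves (a).

For (b), every active component satisfies

$$\|\beta_j\|\ge\|\mathcal Tf_j\|_{L_2}\ge\|f_j\|_{L_2}-\omega\ge9\lambda/\kappa$$

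once $C$ is large enough. Theorem 2 then gives exact selection and $\|f_j^{\rm RW}-f_j\|_{L_2}\le\lambda+\omega$. Q.E.D.

**Remark 3** When $\log(p/s)\asymp\log p$, the rate in (a) matches the minimax lower bound for independent uniform covariates (Raskutti et al., 2012). The exponent in the range of $s$ cannot be raised beyond $2\alpha/(2\alpha+1)$ while keeping $sr_n\to0$.
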